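# When Marginal Momentum Becomes Decisive: Small Learning Rate SGD after $1/\eta^3$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) showed that SGD with and without momentum have the same limiting dynamics for $O(1/\eta^2)$ steps as the learning rate $\eta$ vanishes. We show that this equivalence cannot be extended to $O(1/\eta^3)$ steps, and that its failure can decide what is learned. We study diagonal linear networks trained with label noise on Boolean data whose interpolators all have the same Hessian trace. On the time scale $1/\eta^3$, every batch size $b$ and momentum $\beta$ follow one deterministic curve, at signed speed $\frac1b\big(\frac1b-\frac{1-\beta}{1+\beta}\big)$. Momentum therefore reverses the implicit bias exactly when $\beta>\frac{b-1}{b+1}$. We then construct a $d$-dimensional problem on which any fixed momentum above this threshold recovers a 2-sparse target from $O(\log d)$ samples. On the same problem, single-sample SGD needs $\Omega(d)$ samples, whatever its learning rate schedule and running time.

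## 1 Introduction

Stochastic gradient descent with heavy-ball momentum (SGDM) steps along a moving average of stochastic gradients:
$$m_{k+1}=\beta m_k+(1-\beta)\nabla\ell_k(u_k),\qquad u_{k+1}=u_k-\eta\, m_{k+1}.\tag{1}$$
Vanilla SGD is the case $\beta=0$. For independent gradients, the averaging multiplies the variance of an update by $\frac{1-\beta}{1+\beta}$. This is often offered as a reason to use momentum.

Wang et al. (2024) gave strong evidence against that explanation. They proved that SGD and SGDM are $O(\sqrt{\eta/(1-\beta)})$-close in the weak sense for $O(1/\eta)$ steps. They also proved that the two follow the same *slow SDE* along a manifold of minimizers for $O(1/\eta^2)$ steps. From this they concluded that momentum brings no generalization benefit at small learning rates.

The slow SDE need not single out a minimizer, however. Under label noise it reduces the trace of the Hessian (Li et al., 2022), and minimizers with equal trace can make different predictions. A bias too weak to appear in the slow SDE may then determine the outcome. We ask:

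*Can training for longer turn the variance reduction of momentum into a solution that SGD cannot reach?*

We answer affirmatively in a standard model for the slow SDE, the diagonal linear network with label noise. Constant momentum such as $\beta=0.9$ suffices, and the learning rate may be arbitrarily small.

**Main Contributions.**

- **A third time scale.** Theorem 3.1 identifies the limit of SGDM over $O(1/\eta^3)$ steps when the Hessian trace is tied. It holds uniformly over $0\le\beta\le1-\eta^\alpha$ for any $\alpha\in(0,1)$, which includes all the momentum scalings in the theorems of Wang et al. Momentum and batch size enter only through
$$\rho=\frac1b\left(\frac1b-\frac{1-\beta}{1+\beta}\right).\tag{2}$$
On these problems SGD and SGDM agree for $o(1/\eta^3)$ steps and, outside equilibria, no longer.

- **A reversal of implicit bias.** SGD has $\rho\le0$ at every batch size. SGDM has $\rho>0$ once $\frac{1+\beta}{1-\beta}>b$, and then it *increases* the Frobenius norm of the Hessian at fixed trace. Under a nondegeneracy condition, this leads from almost every initialization to an interpolator with at most as many nonzero weights as there are samples (Theorem 3.3).

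- **An exponential gap in sample complexity.** Theorem 4.2 gives the $O(\log d)$ versus $\Omega(d)$ separation. For $\beta=0.9$, the limiting dynamics recover the target at batch sizes up to 18 and fail at all larger ones.

Appendix A discusses earlier work. The remaining appendices contain the proofs.

## 2 Preliminaries

Products, powers, logarithms and inequalities of vectors are taken coordinatewise. Given inputs $a_1,\dots,a_n\in\{\pm1\}^d$ and labels $y_i$, we train the predictor $x\mapsto\langle x,w\rangle$, parametrized by $w=u^2$, on the loss
$$\mathcal L(u)=\frac1{4n}\sum_{i=1}^n\big(\langle a_i,u^2\rangle-y_i\big)^2 .$$

**Definition 2.1 (SGDM with label noise).** Start from $u_0>0$ and $m_0=0$, and write $w_k=u_k^2$. At step $k$, draw indices $i_{k,1},\dots,i_{k,b}\in[n]$ and signs $\xi_{k,1},\dots,\xi_{k,b}\in\{\pm1\}$, all independent and uniform. Apply (1) with $\nabla\ell_k(u_k)=h_ku_k$, where
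$$h_k=\frac1b\sum_{l=1}^b\big(\langle a_{i_{k,l}},w_k\rangle-y_{i_{k,l}}+\xi_{k,l}\big)\,a_{i_{k,l}} .$$

Let $R=\operatorname{span}\{a_i\}$, and let $\Pi$ be the orthogonal projection onto $R^\perp$. Define
$$G=\frac1n\sum_i a_ia_i^\top,\qquad S_{jl}=G_{jl}^2,\qquad Q(w)=\langle w,Sw\rangle,$$
$$\mathcal P=\{w\ge0:\langle a_i,w\rangle=y_i\text{ for all }i\}.$$
The matrix $S$ is positive semidefinite by the Schur product theorem.

**Assumption 2.2 (Tied sharpness).** The all-ones vector $\mathbf 1$ lies in $R$, and $\mathcal P$ contains a vector $w^\circ>0$.

For instance, $\mathbf 1\in R$ if one training input is $\mathbf 1$. Under the assumption, $\|w\|_1$ is constant on $\mathcal P$, so $\mathcal P$ is a compact polytope. On the manifold of minimizers $\Gamma=\{u>0:u^2\in\mathcal P\}$,
$$\nabla^2\mathcal L=2\operatorname{Diag}(u)\,G\operatorname{Diag}(u),\qquad \operatorname{tr}\nabla^2\mathcal L=2\|w\|_1,\qquad\|\nabla^2\mathcal L\|_F^2=4Q(w).$$
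The rank of the Hessian equals the codimension of $\Gamma$, as Wang et al. require. The noise covariance on $\Gamma$ is $\nabla^2\mathcal L/(2b)$. The slow SDE is therefore a gradient flow of the Hessian trace on $\Gamma$ (Li et al., 2022), and it stands still.

For each $\theta\in\mathbb R^d$ there is a unique positive $\mathsf w(\theta)\in\mathcal P$ with $\log\mathsf w(\theta)-\theta\in R$. It is a smooth function of $\Pi\theta$ (Lemma B.1).

**Definition 2.3 (Tie-breaking flow).** For $t\in\mathbb R$, let $W(t)=\mathsf w(\theta(t))$, where
$$\dot\theta=\Pi S\,\mathsf w(\theta),\qquad\theta(0)=\Pi\log w_0 .$$

This is entropic mirror ascent of $Q/2$ on $\mathcal P$. The vector field is smooth and bounded, so the flow exists for all positive and negative times. It does not depend on $\eta$, $\beta$ or $b$.

## 3 SGDM and SGD Separate in $\Theta(1/\eta^3)$ Steps

### 3.1 A Warm-Up Example: A Conservation Law That Momentum Breaks

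Take the inputs $(1,1,1,1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$, with labels $1,0,0$. Then $R^\perp$ is spanned by $g=(1,1,-1,-1)$, and
$$\mathcal P=\{(\mathbf 1+\chi g)/4:|\chi|\le1\}.$$

A step of SGD with $b=1$ multiplies $w_j$ by one factor where the sampled input is $+1$ and by another where it is $-1$. As long as no weight vanishes, the ratio $w_1w_2/(w_3w_4)$ never changes. The initialization thus fixes the interpolator, regardless of the learning rate schedule.

The tie-breaking flow does change this ratio. On $\mathcal P$ we have $Sw=(3\cdot\mathbf 1+2\chi g)/9$, and so
$$\dot\chi=\tfrac29\,\chi(1-\chi^2).$$
Forward in time, any $\chi\neq0$ tends to one of the two sparse endpoints. Backward in time, it tends to the uniform vector. We now show that the hyperparameters choose the direction of time.

### 3.2 Main Results on the Third Time Scale

**Theorem 3.1 (Limit of SGDM in $O(1/\eta^3)$ steps).** Fix data satisfying Assumption 2.2, a batch size $b\ge1$, an initialization $u_0>0$, and constants $\alpha\in(0,1)$ and $T>0$. There are $C,\eta_0>0$ such that for all $\eta\le\eta_0$ and $0\le\beta\le1-\eta^\alpha$,
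$$\mathbb E\left[1\wedge\max_{\eta^{-1}\log^2(1/\eta)\,\le\, k\,\le\, T\eta^{-3}}\big\|w_k-W(\rho\eta^3k)\big\|\right]\le C\sqrt{\frac\eta{1-\beta}}\,\log^C\frac1\eta ,$$
where $\rho$ is given by (2).

The intuition is as follows. The variance of a multiplicative update produces a negative drift in $\log w$. To leading order this variance is the same in all coordinates, so $\Pi$ removes the drift. At the next order, the restoring gradient has variance proportional to $(Sw)_j$ in coordinate $j$, and it acts in two ways:

- It correlates different samples in one batch, which contributes $-(1-\frac1b)$ to $b\rho$.
- It partly cancels the noise stored in the momentum buffer, which contributes $1-\frac{1-\beta}{1+\beta}$.

The second contribution is exactly the fraction of update variance that momentum removes.

**Corollary 3.2 (The horizon of agreement).** Fix $b$. Let $\beta\in(0,1)$ be constant, or let $1-\beta=\Theta(\eta^{\alpha})$ with $\alpha\in(0,1)$. After the first $\eta^{-1}\log^2(1/\eta)$ steps, SGD and SGDM have the same limit $W(0)$ throughout any horizon $o(1/\eta^3)$. If $\Pi SW(0)\ne0$, their limits at step $\lfloor t/\eta^3\rfloor$ differ for every $t>0$.

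The last claim holds because $\rho$ is strictly increasing in $\beta$ and $W$ is injective by part 1 below. When $\beta>\frac{b-1}{b+1}$, SGDM moves forward along $W$ while SGD stands still or moves backward. Rescaling the learning rate or changing the batch size of SGD cannot reconcile them.

**Theorem 3.3 (The two ends of the flow).** Under Assumption 2.2:

1. $Q(W(t))$ is strictly increasing unless $\Pi SW(0)=0$. It tends to $\min_{\mathcal P}Q$ as $t\to-\infty$.
2. Suppose $Q$ is positive definite on $R^\perp$. Then $W(t)$ converges as $t\to+\infty$. For Lebesgue-almost every $u_0>0$, the limit is a vertex of $\mathcal P$, so it has at most $n$ nonzero coordinates.

## 4 The Sample Complexities of SGDM and SGD Differ Exponentially

In the next problem, the target uses one strong feature and one weak feature. The second is the negative of the first, except on one special input.

**Definition 4.1.** With probability $\frac12$ the input is $x=\mathbf 1$. Otherwise the input is *ordinary*: $x_1,x_3,\dots,x_d$ are independent uniform signs and $x_2=-x_1$. The label is $\langle x,w^*\rangle$, where $w^*=(\frac78,\frac18,0,\dots,0)$. Let $\operatorname{Risk}(w)=\mathbb E\langle x,w-w^*\rangle^2$.

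We say that $w$ *fails* if
$$\|w-w^*\|_\infty\ge\frac1{10}\qquad\text{and}\qquad\operatorname{Risk}(w)\ge\frac1{50d}.$$

**Theorem 4.2 (Separation).** Draw $n$ independent samples, where $1\le n\le d/40$. Fix any $u_0>0$ such that
$$J=\{j\ge3:w_{0,j}\ge\sqrt{w_{0,1}w_{0,2}}\}$$
has at least $d/2$ elements, for example any positive multiple of $\mathbf 1$.

1. With probability at least $1-2e^{-d/30}$ over the data, every iterate of SGD with $b=1$ fails. This holds simultaneously for all sequences of learning rates, sample indices and label perturbations.
2. With probability at least $1-2de^{-n/128}$ over the data, Assumption 2.2 holds, $W(t)$ fails for all $t\le0$, and
$$\|W(t)-w^*\|_1\le C_0e^{-t/320}\qquad(t\ge0),$$
where $C_0$ depends only on $W(0)$.

Combine part 2 with Theorem 3.1, for $256\log d\le n\le d/40$ and fixed $\beta,b$. With probability at least $1-2/d$ over the data, there is a sharp dichotomy.

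- If $\beta>\frac{b-1}{b+1}$, then $w_{\lfloor T/\eta^3\rfloor}\to w^*$ in probability, as $\eta\to0$ and then $T\to\infty$.
- If $\beta\le\frac{b-1}{b+1}$, the limit as $\eta\to0$ fails for every $T$. This case includes SGD at every batch size.

Part 1 needs no limit in $\eta$. It allows large or adaptively chosen learning rates, early stopping and unlimited time. In terms of the accuracy $\varepsilon=1/(50d)$, single-sample SGD needs $\Omega(1/\varepsilon)$ samples to reach risk below $\varepsilon$. With any fixed $\beta\in(0,1)$, $O(\log(1/\varepsilon))$ samples suffice.

## 5 Conclusions

The equivalence of SGD and SGDM over $O(1/\eta^2)$ steps does not imply that they eventually generalize equally well. When the slow SDE leaves a tie, the variance reduction of momentum can break it one power of $\eta$ later, with an exponential effect on sample complexity.

Our results concern exact ties, and the constants in Theorem 3.1 depend on the dataset. The horizon $1/\eta^3$ is sharp for the class studied here. We do not claim that agreement lasts this long for every loss, or that this mechanism dominates in practical networks.

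## A Related Works

**Dynamics near a manifold of minimizers.** Blanc et al. (2020) identified the bias of label noise toward small Hessian trace. Li et al. (2022) derived the slow SDE from the theory of Katzenberger (1991). Extensions cover momentum (Cowsik et al., 2022; Wang et al., 2024), Local SGD (Gu et al., 2023), general noise injection (Shalova et al., 2024) and Adam (Li et al., 2025). For label-noise SGD and SGDM, the resulting limit is stationary on our problems. Our use of time windows resembles the grouping of steps by Gu et al., but we must compute the drift to one higher order in $\eta$.

The closest precursor of (2) is due to Damian et al. (2021). They give a local coupling of label-noise SGDM with descent on a regularized loss. In our parametrization, their regularizer is proportional to
$$\operatorname{tr}\nabla^2\mathcal L+\frac\eta4\,\frac{1-\beta}{1+\beta}\,\|\nabla^2\mathcal L\|_F^2+\cdots .$$
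Its second term predicts the negative part of $\rho$, and is a penalty for every $\beta$. The positive part of $\rho$ comes from sampling noise and is absent from this regularizer. That part is what permits the reversal.

**Diagonal linear networks.** HaoChen et al. (2021) and Li et al. (2022) proved sparse recovery by label-noise SGD. Even et al. (2023) described the SGD solution through a path-dependent effective initialization. The conservation law of Section 3.1 is implicit in their formula when it is specialized to Boolean inputs.

Papazov et al. (2024) extended that description to momentum. They also showed that noiseless momentum flow reduces the effective initialization scale, an effect that vanishes as $\eta/(1-\beta)\to0$. Our limit is explicit, and the gap it produces persists in that regime. Maximizing a convex function to promote sparsity at fixed $\ell_1$ norm is a known form of explicit regularization (Li et al., 2020).

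**Other effects of momentum.** Jelassi and Li (2022) proved a generalization benefit for full-batch momentum on a classification problem. Ghosh et al. (2023) and Cattaneo and Shigida (2026) study momentum-dependent modified losses. Andreyev et al. (2026) study the interaction of momentum and batch size at the edge of stability. Our effect is driven by noise and occurs arbitrarily far below the stability threshold.

## B Additional Preliminaries

### B.1 Coordinates on the Interpolators

**Lemma B.1.** The map $\mathsf w$ is well defined and smooth, and $\mathsf w(\theta)=\mathsf w(\Pi\theta)$. For $g\in R^\perp$ and $w'\in\mathcal P$,
$$\frac d{dt}\langle g,\log W\rangle=\langle g,SW\rangle,\qquad\frac d{dt}\operatorname{KL}(w'\|W)=-\langle w'-W,SW\rangle,\tag{3}$$
where $\operatorname{KL}(w'\|w)=\sum_jw'_j\log(w'_j/w_j)\ge0$.

*Proof.* The function $x\mapsto\sum_je^{x_j}-\langle w^\circ,x\rangle$ is coercive and has positive definite Hessian. It therefore has a unique critical point on $\theta+R$, which is smooth in $\theta$ by the implicit function theorem. A point $x$ is critical exactly when $e^x-w^\circ\perp R$, that is, when $e^x\in\mathcal P$.

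The first identity in (3) restates Definition 2.3. For the second, take $g=w'-W$ at the given time and use $\langle W,\frac d{dt}\log W\rangle=\frac d{dt}\|W\|_1=0$. ∎

### B.2 Notation for the Estimates

In this appendix and the next, write
$$\epsilon=1-\beta,\quad\gamma=\eta\epsilon,\quad\mu=\eta/\epsilon,\quad N=\lfloor T\eta^{-3}\rfloor,\quad B=\lceil\eta^{-1}\log^2(1/\eta)\rceil .$$
Then $\eta\le\mu\le\eta^{1-\alpha}$ and $\sqrt\gamma/\epsilon=\sqrt\mu$. The constants $c,C>0$ do not depend on $\eta$, $\beta$ or the time index, and $\eta$ is always sufficiently small. Note that $e^{-c\eta B}$ is smaller than every power of $\eta$.

The symbol $O(\cdot)$ denotes a pathwise bound. We write $X=\tilde O(x)$ if for every $\ell\ge1$ there is $C_\ell$ such that $\|X\|_{L^\ell}\le C_\ell\,x\log^{C_\ell}(1/\eta)$, with the same uniformity. Such bounds multiply, by Hölder's inequality. A bound *on an event* is a bound after multiplication by its indicator. For martingale differences $X_s$ and $\ell\ge2$, we use Burkholder's inequality in the form
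$$\Big\|\sum_sX_s\Big\|_{L^\ell}^2\le C_\ell\sum_s\|X_s\|_{L^\ell}^2 .\tag{4}$$

### B.3 The Linear Response of SGDM

**Lemma B.2.** Let $\kappa$ be zero or lie in a fixed compact subset of $(0,\infty)$. Define
$$\phi_0=0,\qquad\phi_1=\gamma,\qquad\phi_{s+1}=(1+\beta-\gamma\kappa)\phi_s-\beta\phi_{s-1}.$$
For $s\ge1$, set $\psi_s(\kappa)=\kappa\phi_s$ and $\sigma_s(\kappa)=\phi_s-\phi_{s-1}$. Then
$$|\psi_s|\le C\eta e^{-c\eta s},\qquad|\sigma_s-\gamma\beta^{s-1}|\le C\eta^2e^{-c\eta s},\tag{5}$$
$$\sum_s\psi_s^2=\frac{\kappa\eta}2\big(1+O(\sqrt\mu)\big),\qquad\sum_s\psi_s\sigma_s=\frac{\kappa\eta^2\epsilon}{2(1+\beta)}\big(1+O(\sqrt\mu)\big).\tag{6}$$
If $\kappa>0$, every solution of the recursion with bounded initial values is $O(\epsilon^{-1}e^{-c\eta s})$.

*Proof.* The case $\kappa=0$ is immediate, so let $\kappa>0$. At $x=1-r\eta\kappa$, the characteristic polynomial equals $\gamma\kappa(1-r+r^2\mu\kappa-r\eta\kappa)$. Its roots therefore satisfy
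$$x_1=1-\eta\kappa(1+O(\mu)),\qquad x_2=\beta/x_1\in[0,1-\epsilon/2],\qquad x_1-x_2=\epsilon(1+O(\mu)).$$
This proves the last claim and gives $\phi_s=\eta(1+O(\mu))(x_1^s-x_2^s)$. The first parts of (5) and (6) follow, since $\sum_s x_1^{2s}=(1+O(\mu))/(2\eta\kappa)$ and $\sum_s x_2^{2s}=O(1/\epsilon)$.

Unrolling $\sigma_{s+1}=\beta\sigma_s-\gamma\psi_s$ gives the second part of (5). Hence
$$\|\sigma\|_{\ell^2}=\eta\sqrt{\epsilon/(1+\beta)}+O(\eta^{3/2}).$$
Finally, summing $\phi_s^2-\phi_{s-1}^2=2\phi_s\sigma_s-\sigma_s^2$ gives $\sum_s\phi_s\sigma_s=\frac12\|\sigma\|_{\ell^2}^2$. ∎

## C The Dynamics of SGDM in $O(1/\eta^3)$ Time

We prove Theorem 3.1 in three steps. We first bound the fluctuations around $\Gamma$, then expand one step of a slow variable, and then average its drift.

Let $\mathcal F_k$ be generated by the draws before step $k$, and write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$. Set $u_{-1}=u_0$, $v_k=\log u_k$ and $p_k=v_k-v_{k-1}$. Define
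$$\Psi(v)=\tfrac12\log\mathsf w(2v),\qquad f(v)=G(e^{2v}-w^\circ),\qquad V(v)=\|v-\Psi(v)\|_* .$$
Here $v-\Psi(v)\in R$, and $\|x\|_*^2=\langle x,G^+x\rangle$ defines a norm on $R$. Also $f(\Psi(v))=0$. The set
$$\mathcal K=\Big\{v:\ \|2\Pi v\|\le1+\max_{|t|\le T}\|\theta(t)\|,\ \ V(v)\le V(v_0)+1\Big\}$$
is compact. Let $\tau$ be the minimum of $N$ and the first $k$ with $v_k\notin\mathcal K$.

Stochastic gradients are bounded before time $\tau$, so $m_k=O(1)$ for $k\le\tau$. By induction, $u_k>0$ and $p_k=O(\eta)$ for $k\le\tau$.

For $k<\tau$, decompose
$$h_k=f_k+\omega_k+\nu_k,\qquad f_k=f(v_k),\qquad\omega_k=\frac1b\sum_l\xi_{k,l}a_{i_{k,l}}.$$
Define $\omega_k$ by this formula for all $k$, and set $\nu_k=0$ for $k\ge\tau$. The $\omega_k$ are i.i.d., bounded and symmetric, with covariance $G/b$. Since $G$ is invertible on $R$, each residual $\langle a_i,w_k-w^\circ\rangle$ is $O(\|f_k\|)$. Thus the $\nu_k$ are martingale differences of size $O(\|f_k\|)$. The signs are independent of the indices, so $\mathbb E_k[\omega_k\nu_k^\top]=0$.

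For $k<\tau$, the update (1) reads $e^{p_{k+1}}-1=\beta(1-e^{-p_k})-\gamma h_k$. Therefore
$$p_{k+1}=\beta p_k-\gamma h_k-q_k,\qquad q_k=\tfrac12(p_{k+1}^2+\beta p_k^2)+O(\|p_k\|^3+\|p_{k+1}\|^3).\tag{7}$$

### C.1 Step 1: Control of the Fast Variables

**Lemma C.1.** There is a random variable $\Xi=\tilde O(\sqrt\eta)$ such that for all $k\le\tau$,
$$V(v_k)\le(1+C\mu)e^{-c\eta k}V(v_0)+C\Xi,\qquad\|p_k\|\le C\eta e^{-c\eta k}+C\sqrt\gamma\,\Xi.\tag{8}$$
Consequently, for $k\ge B$ and on $\{k\le\tau\}$,
$$V(v_k),\ f_k,\ \nu_k,\ p_k/\sqrt\gamma=\tilde O(\sqrt\eta),\qquad\Pi p_k=\tilde O(\eta^2).\tag{9}$$

*Proof.* Starting from $M_0=U_0=0$, define
$$M_{k+1}=(1-\eta)M_k-\eta(\omega_k+\nu_k),\qquad U_{k+1}=\beta U_k-\gamma(\omega_k+\nu_k).$$
Both $M_k$ and $U_k/\sqrt\gamma$ are weighted sums of bounded martingale differences, with squared weights summing to at most $\eta$. Azuma's inequality and a union bound give
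$$\Xi:=\sqrt\eta+\max_{k\le N}\big(\|M_k\|+\|U_k\|/\sqrt\gamma\big)=\tilde O(\sqrt\eta).$$

Put $\tilde v_k=v_k+\beta p_k/\epsilon-M_k$, $V_k=V(\tilde v_k)$ and $P_k=\|p_k-U_k\|/\eta$. Since $M_k=O(1)$, the points $\tilde v_k$ with $k\le\tau$ lie in a fixed ball, on which $V$ and $f$ are Lipschitz. The exact update gives $\|p_{k+1}\|\le C(\|p_k\|+\gamma)$, so $\|q_k\|\le C(\eta\|p_k\|+\gamma^2)$. It follows that
$$\|v_k-\tilde v_k\|+\|q_k\|/\gamma\le C(\mu P_k+\Xi).\tag{10}$$
The bound on $\|v_k-\tilde v_k\|$ also holds at $k=\tau$. By (7),
$$\tilde v_{k+1}=\tilde v_k-\eta(f_k-M_k+q_k/\gamma),\qquad p_{k+1}-U_{k+1}=\beta(p_k-U_k)-\gamma f_k-q_k .$$

On a fixed ball we can write $f(v)=G\Theta\,(v-\Psi(v))$, where $\Theta$ is diagonal with entries in $[c,C]$. On $R$, the operator $G\Theta$ is self-adjoint and uniformly positive definite for the inner product of $\|\cdot\|_*$. Since $\Psi(v-\eta f(v))=\Psi(v)$, we get $V(v-\eta f(v))\le(1-c_0\eta)V(v)$ for some $c_0\in(0,1)$. Together with (10) and $\|f_k\|\le CV(v_k)$, this gives
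$$V_{k+1}\le(1-c_0\eta)V_k+C_1\eta(\mu P_k+\Xi),$$
$$P_{k+1}\le(1-\epsilon)P_k+C_1\epsilon(V_k+\mu P_k+\Xi).$$

Let $Y_k=\max\{V_k,P_k/(4C_1)\}$. For small $\mu$,
$$V_{k+1}\le(1-c_0\eta/2)Y_k+C_1\eta\,\Xi,\qquad\frac{P_{k+1}}{4C_1}\le(1-\epsilon/2)Y_k+\frac\epsilon4\,\Xi .$$
With $C_2=\max\{2C_1/c_0,1/2\}$, the quantity $(Y_k-C_2\Xi)_+$ therefore contracts by the factor $1-c_0\eta/2$ at each step. Since $Y_0=V(v_0)$ and $\eta\le\sqrt\gamma$, we obtain (8) and the first part of (9).

Finally, $h_k\in R$ implies $\Pi p_{k+1}=\beta\Pi p_k-\Pi q_k$. By (8), $\|q_k\|\le C(\eta^2e^{-c\eta k}+\gamma\Xi^2)$. Unrolling gives $\|\Pi p_k\|\le Ck\eta^2e^{-c\eta k}+C\eta\,\Xi^2$. ∎

### C.2 Step 2: One Step of the Slow Variable

We use the standard extrapolated iterate, called the coupled trajectory by Wang et al.:
$$\bar u_k=u_k+\frac\beta\epsilon(u_k-u_{k-1}),\qquad\bar u_{k+1}=\bar u_k-\eta h_ku_k .$$
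Set $\theta_k=2\Pi\log\bar u_k$ and $z_k=1-u_k/\bar u_k$. Since $\bar u_k/u_k=1+\frac\beta\epsilon(1-e^{-p_k})$,
$$z_k=\frac\beta\epsilon p_k-\Big(\frac\beta{2\epsilon}+\frac{\beta^2}{\epsilon^2}\Big)p_k^2+O\big(\|p_k\|^3/\epsilon^3\big).\tag{11}$$
For $k\le\tau$ we thus have $z_k=O(\mu)$ and $\theta_k=2\Pi v_k+O(\mu)$. For $k\ge B$, we also have $z_k=\tilde O(\sqrt{\mu\eta})$ on $\{k\le\tau\}$. Write $\Delta_k=\theta_{k+1}-\theta_k$.

**Lemma C.2.** On $\{k<\tau\}$ we have $\Delta_k=O(\eta\mu)$. If $k\ge B$, then on this event $\Delta_k=\tilde O(\eta^{3/2}\sqrt\mu)$ and
$$\mathbb E_k\Delta_k=\Pi\Big[2\eta\big(f_k+\tfrac\eta b\mathbf 1\big)z_k-\eta^2\big(1-\tfrac1b\big)f_k^2\Big]+\tilde O(\eta^3\sqrt\mu).\tag{12}$$

*Proof.* We have $\Delta_k=2\Pi\log(1-\eta h_k(1-z_k))$. Taylor expansion and $\Pi h_k=0$ give
$$\Delta_k=\Pi\big[2\eta h_kz_k-\eta^2h_k^2+2\eta^2h_k^2z_k-\tfrac23\eta^3h_k^3\big]+O(\eta^2\|z_k\|^2+\eta^4).$$
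This proves the two size bounds.

Let $r_k^2=O(\|f_k\|^2)$ be the mean squared residual. Because $a_i^2=\mathbf 1$ and $\omega_k$ is symmetric,
$$\mathbb E_kh_k=f_k,\qquad\mathbb E_kh_k^2=\frac{1+r_k^2}b\,\mathbf 1+\Big(1-\frac1b\Big)f_k^2,\qquad\mathbb E_kh_k^3=O(\|f_k\|).$$
Now use $\Pi\mathbf 1=0$. The error in (12) is
$$O\big(\eta^2\|z_k\|^2+\eta^4+\eta^3\|f_k\|+\eta^2\|f_k\|^2\|z_k\|\big)=\tilde O(\eta^3\sqrt\mu).\qquad∎$$

### C.3 Step 3: Averaging

The first term in (12) has size $\eta^2\sqrt\mu$, far above the drift $\eta^3$ that we seek. We expand it to second order in the fluctuations and use symmetry to remove the cross terms.

**Lemma C.3.** For $3B\le k<N$ there is an $\mathcal F_k$-measurable $Z_k$, with $\mathbb E_{k-2B}Z_k=0$ and $Z_k=\tilde O(\eta^2\sqrt\mu)$, such that on $\{k<\tau\}$,
$$\mathbb E_k\Delta_k=\rho\eta^3\,\Pi S\,\mathsf w(\theta_k)+Z_k+\tilde O(\eta^3\sqrt\mu).$$

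*Proof.* Let $k_0=k-2B$, and define the $\mathcal F_{k_0}$-measurable quantities
$$\bar v=\Psi(v_{k_0\wedge\tau}),\qquad\bar w=e^{2\bar v},\qquad A=2G\operatorname{Diag}(\bar w).$$
Conjugation by $\operatorname{Diag}(\bar w)^{1/2}$ makes $A$ symmetric positive semidefinite. Hence $A$ is diagonalizable with bounded condition number, its nonzero eigenvalues lie in $[c,C]$, and its range is $R$. Also $GA^\top=AG$. Let $A^\#$ be obtained by inverting the nonzero eigenvalues of $A$.

Estimates involving the iterates below are on $\{k<\tau\}$. Polynomials in $\omega$ and $\nu$ are defined and estimated on the whole probability space, so we never condition on this event.

*Linearization.* Put $\delta_t=v_t-\bar v$. For $k_0\le t\le k$, (9) gives $\Pi\delta_t=\sum_{k_0<s\le t}\Pi p_s=\tilde O(\eta)$. The map $\Psi$ is locally Lipschitz and depends only on $\Pi v$, and $I-A^\#A$ vanishes on $R$. Therefore
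$$\delta_t=\tilde O(\sqrt\eta),\qquad\delta_t=A^\#A\delta_t+\tilde O(\eta),\qquad f_t=A\delta_t+A(\delta_t^2)+\tilde O(\eta^{3/2}).\tag{13}$$
For $k_0\le t<k$, equation (7) becomes
$$\delta_{t+1}=\big((1+\beta)I-\gamma A\big)\delta_t-\beta\delta_{t-1}-\gamma(\omega_t+\nu_t+\Lambda_t),$$
where
$$\Lambda_t=A(\delta_t^2)+\frac{p_{t+1}^2+\beta p_t^2}{2\gamma}+\tilde O(\eta^{3/2})=\tilde O(\eta).\tag{14}$$

For $k-B\le t\le k$, solve this recursion from time $t-B$. With $\zeta_t=(A\delta_t,\ p_t/\sqrt\gamma)$, we obtain
$$\zeta_t=-\sum_{s=1}^BK_s(\omega_{t-s}+\nu_{t-s}+\Lambda_{t-s})+O(\eta^{10}),\qquad K_s=\begin{pmatrix}\psi_s(A)\\ \sigma_s(A)/\sqrt\gamma\end{pmatrix}.\tag{15}$$
The initial values are negligible on the positive eigenspaces by Lemma B.2. On $\ker A$, they contribute nothing to $A\delta_t$ and $O(\beta^B)$ to $p_t$.

By (5), $\|K_s\|\le C(\eta e^{-c\eta s}+\sqrt\gamma\beta^{s-1})$. This deterministic bound has sum $O(1)$ and sum of squares $O(\eta)$. By (4), (9) and (14), the $\omega$-part of (15) is $\tilde O(\sqrt\eta)$, and the other two parts are $\tilde O(\eta)$.

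*Expansion to second order.* Consider polynomials in $\omega_t,\nu_t$ for $k_0\le t<k$, with bounded $\mathcal F_{k_0}$-measurable coefficients. Call one:

- *first-order* if it is a linear form in $\omega$ and is $\tilde O(\sqrt\eta)$;
- *second-order* if it is the sum of a linear form in $\nu$ and an even polynomial in $\omega$, and is $\tilde O(\eta)$.

The product of a first-order and a second-order term has zero $\mathbb E_{k_0}$-mean. Indeed, odd polynomials in $\omega$ have mean zero by symmetry. Moreover $\mathbb E_{k_0}[\omega_s\nu_t^\top]=0$ for all $s,t\ge k_0$, by the martingale property if $s\ne t$ and by independence of the signs if $s=t$.

By (13) and (15), for $k-B\le t\le k$, both $\delta_t$ and $p_t/\sqrt\gamma$ are first-order up to $\tilde O(\eta)$. By (14), for $k-B\le t<k$, the term $\Lambda_t$ is then second-order up to $\tilde O(\eta^{3/2})$. Substitute this back into (15) at $t=k$, and use (11) and (13). We obtain
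$$f_k+\tfrac\eta b\mathbf 1=f^{(1)}+f^{(2)}+\tilde O(\eta^{3/2}),\qquad z_k/\sqrt\mu=z^{(1)}+z^{(2)}+\tilde O(\eta^{3/2}).$$
Here $f^{(2)}$ and $z^{(2)}$ are second-order, and
$$f^{(1)}=-\sum_{s=1}^B\psi_s(A)\omega_{k-s},\qquad z^{(1)}=-\frac\beta{\sqrt\gamma}\sum_{s=1}^B\sigma_s(A)\omega_{k-s}.$$
Thus (12) equals $\Pi D_k+\tilde O(\eta^3\sqrt\mu)$, where
$$D_k=2\eta\sqrt\mu\,\big(f^{(1)}z^{(1)}+f^{(1)}z^{(2)}+f^{(2)}z^{(1)}\big)-\eta^2\big(1-\tfrac1b\big)(f^{(1)})^2=\tilde O(\eta^2\sqrt\mu).$$

*The mean.* The two cross terms have mean zero. Using $\operatorname{Cov}(\omega_t)=G/b$, $GA^\top=AG$ and then (6), whose tails beyond $B$ are negligible,
$$\begin{aligned}\mathbb E_{k_0}D_k&=\frac1b\operatorname{diag}\left(\sum_{s=1}^B\Big[\frac{2\eta\beta}\epsilon\psi_s(A)\sigma_s(A)-\eta^2\Big(1-\frac1b\Big)\psi_s(A)^2\Big]G\right)\\&=\frac{\eta^3}{2b}\Big(\frac{2\beta}{1+\beta}-1+\frac1b\Big)\operatorname{diag}(AG)+O(\eta^3\sqrt\mu)\\&=\rho\eta^3S\bar w+O(\eta^3\sqrt\mu).\end{aligned}$$
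The last line uses $\operatorname{diag}(AG)=2S\bar w$.

On $\{k<\tau\}$, Lemma C.2 gives $\|\theta_k-2\Pi v_{k_0}\|\le C(B\eta\mu+\mu)$. Hence $\bar w=\mathsf w(\theta_k)+\tilde O(\mu)$. Taking $Z_k=\Pi(D_k-\mathbb E_{k_0}D_k)$ finishes the proof. ∎

### C.4 Main Result

*Proof of Theorem 3.1.* For $l\le\tau$, define $\mathcal E_l$ by
$$\theta_l=\theta(0)+\rho\eta^3\sum_{k<l}\Pi S\,\mathsf w(\theta_k)+\mathcal E_l .$$
We claim that $\mathcal E=\max_{l\le\tau}\|\mathcal E_l\|$ has expectation $\tilde O(\sqrt\mu)$. There are four contributions.

1. The first $3B$ steps contribute $O(B\eta\mu)=\tilde O(\mu)$.
2. For $k\ge3B$, the martingale differences $(\Delta_k-\mathbb E_k\Delta_k)\mathbb 1_{k<\tau}$ are $\tilde O(\eta^{3/2}\sqrt\mu)$. By Doob's $L^2$ inequality, their largest partial sum has expectation $\tilde O(\sqrt N\eta^{3/2}\sqrt\mu)=\tilde O(\sqrt\mu)$.
3. Within each residue class of $k$ modulo $2B$, the $Z_k$ are martingale differences. Applying Doob's inequality to each class and summing gives $\tilde O(B\sqrt{N/B}\,\eta^2\sqrt\mu)=\tilde O(\sqrt\mu)$.
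4. The remainders in Lemma C.3 contribute $\tilde O(N\eta^3\sqrt\mu)=\tilde O(\sqrt\mu)$.

The vector field is Lipschitz on bounded sets and $|\rho|\le1$. The discrete Grönwall inequality therefore gives
$$\max_{k\le\tau}\|\theta_k-\theta(\rho\eta^3k)\|\le C(\mathcal E+\eta^3).$$
If $\tau<N$, then $v_\tau\notin\mathcal K$. By (8) and $2\Pi v_\tau=\theta_\tau+O(\mu)$, this forces $\mathcal E\ge c$ or $\Xi\ge c$. Markov's inequality gives $\Pr(\tau<N)=\tilde O(\sqrt\mu)$.

If $\tau=N$, then for all $B\le k\le N$,
$$\|w_k-W(\rho\eta^3k)\|\le C\big(V(v_k)+\mu+\mathcal E\big)\le C(\Xi+\mu+\mathcal E).$$
Taking expectations proves the theorem. ∎

## D The Long-Time Behavior of the Flow

*Proof of Theorem 3.3.* Differentiate the conditions defining $w=\mathsf w(\theta)$ in a direction $g\in R^\perp$. The derivative is $w(g+r)$, where $r\in R$ is determined by $w(g+r)\perp R$. The Jacobian of $\mathsf w$ on $R^\perp$ is thus the symmetric operator $H(w)$ with
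$$\langle g,H(w)g\rangle=\min_{r\in R}\sum_jw_j(g_j+r_j)^2 .\tag{16}$$
It is positive definite for $w>0$.

Formula (16) extends $H$ continuously to all of $\mathcal P$. Its right side is upper semicontinuous in $w$, as an infimum of continuous functions. It is lower semicontinuous because $w'\ge(1-o(1))w$ as $w'\to w$ in $\mathcal P$.

*Part 1.* We have
$$\frac d{dt}Q(W)=2\langle\Pi SW,\,H(W)\,\Pi SW\rangle .\tag{17}$$
By uniqueness of solutions, $\Pi SW(t)$ vanishes either for all $t$ or for none. This proves strict monotonicity.

Let $w'$ minimize $Q$ on $\mathcal P$. By (3) and convexity,
$$\frac d{ds}\operatorname{KL}(w'\|W(-s))\le\tfrac12\big(Q(w')-Q(W(-s))\big).$$
Integrating and using monotonicity gives $Q(W(-s))-Q(w')\le2\operatorname{KL}(w'\|W(0))/s$.

*Part 2: convergence.* The curve $W$ is Lipschitz, so (17) is uniformly continuous in $t$. It is also nonnegative and integrable, and therefore tends to zero. By (16), at any limit point $\bar w$, the vector $S\bar w$ agrees on $\operatorname{supp}\bar w$ with an element of $R$.

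If two limit points have the same support, their difference $g\in R^\perp$ satisfies $\langle g,Sg\rangle=0$, so they coincide. The limit set is thus finite. It is also connected, so $W(t)$ converges to a point $\bar w$.

*Part 2: the limit is a vertex.* The case $R^\perp=\{0\}$ is trivial. Otherwise, the vector field of Definition 2.3 has divergence $\operatorname{tr}(\Pi SH(W))$ on $R^\perp$. Since $Q$ is positive definite there, the divergence is nonnegative, and it is positive whenever $H\ne0$.

Suppose $\bar w$ is not a vertex. Then some nonzero $g\in R^\perp$ is supported in $\operatorname{supp}\bar w$. If (16) vanished for this $g$, we would have $\|g\|^2=-\langle g,r\rangle=0$ for some $r\in R$. Hence $H(\bar w)\ne0$. It follows that, for some integer $m$, the initial point belongs to the compact set
$$\Omega_m=\{\theta(0):\ \|\theta(0)\|\le m,\text{ and the divergence at }\theta(t)\text{ is at least }1/m\text{ for all }t\ge m\}.$$

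By Liouville's formula, the image of $\Omega_m$ at time $t\ge m$ has volume at least $e^{(t-m)/m}\operatorname{vol}(\Omega_m)$. The vector field is bounded, so this image lies in a ball of radius $m+Ct$. Hence $\operatorname{vol}(\Omega_m)=0$.

Finally, the map $u_0\mapsto2\Pi\log u_0$ pulls null sets back to null sets. A vertex of $\mathcal P$ has at most $\dim R\le n$ nonzero coordinates. ∎

## E The Sample Complexity Separation

Let $n'$ be the number of ordinary samples. Let $X_j\in\{\pm1\}^{n'}$ list their $j$-th coordinates.

**Lemma E.1.** With probability at least $1-2e^{-d/30}$, the set $\mathcal P$ contains a positive vector, and there is a probability vector $\pi$ supported in $J$ such that
$$g_\pi:=\tfrac12(e_1+e_2)-\pi\in R^\perp .$$

*Proof.* Condition on $n'$. The case $n'=0$ is immediate. Otherwise we bound the probability that some $\lambda\neq0$ satisfies $\langle X_j,\lambda\rangle\ge0$ for all $j\in J$.

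For each $I\subset J$ with $|I|<n'$, choose a unit vector $\lambda_I$ orthogonal to $(X_j)_{j\in I}$, as a function of these columns only. If a vector $\lambda$ as above exists, then some $\pm\lambda_I$ also works. If the columns indexed by $J$ do not span $\mathbb R^{n'}$, take $I$ to index a basis of their span. If they do span, take an extreme ray of the pointed cone of solutions.

For fixed $\lambda\ne0$, the variable $\langle X_j,\lambda\rangle$ is symmetric and vanishes with probability at most $\frac12$. It is therefore nonnegative with probability at most $\frac34$. Since $n'\le|J|/20$, a union bound gives
$$2\,(20e)^{|J|/20}\,(3/4)^{19|J|/20}\le2e^{-|J|/15}\le2e^{-d/30}.$$

Outside this event, the separation theorem shows that $(X_j)_{j\in J}$ generates $\mathbb R^{n'}$ as a convex cone. Writing $-\sum_{j\in J}X_j$ as a nonnegative combination and normalizing gives $\pi$ with $\sum_j\pi_jX_j=0$. Then $g_\pi$ is orthogonal to $\mathbf 1$ and to every ordinary sample.

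The same construction applied to $-\sum_{j\ge3}X_j$ gives $\pi'$ that is positive on all of $\{3,\dots,d\}$. The vector $w^*-\frac18g_{\pi'}$ is then a positive element of $\mathcal P$. ∎

**Lemma E.2.** If $w\ge0$ and $\sqrt{w_1w_2}\le\max_{j\ge3}w_j$, then $w$ fails.

*Proof.* Put $\delta=w-w^*$. If $\|\delta\|_\infty<0.1$, then
$$\sqrt{w_1w_2}>\sqrt{0.775\cdot0.025}>0.1>\max_{j\ge3}w_j,$$
a contradiction. Next,
$$2\operatorname{Risk}(w)=\Big(\sum_j\delta_j\Big)^2+(\delta_1-\delta_2)^2+\sum_{j\ge3}\delta_j^2 .$$
Both $2\delta_1$ and $2\delta_2$ are signed sums of the $d$ quantities squared here. By Cauchy–Schwarz and $d\ge4$, we get $\operatorname{Risk}(w)\ge2\|\delta\|_\infty^2/d\ge1/(50d)$. ∎

Let $\tilde G$ be the second moment matrix of the ordinary samples, and write $s(w)=\sum_{j\ge3}w_j$.

**Lemma E.3.** Suppose $n/4\le n'<n$ and $|\tilde G_{1j}|\le\frac14$ for all $j\ge3$. Then every $w\in\mathcal P$ satisfies
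$$\tfrac38s(w)\le w_j^*-w_j\le\tfrac58s(w)\quad(j=1,2),\qquad\|w-w^*\|_1=2s(w).\tag{18}$$
Moreover, for every $g\in R^\perp$ with $g_j\le0$ for all $j\ge3$,
$$\langle g,Sw\rangle\ge\frac1{64}\sum_{j\ge3}|g_j| .\tag{19}$$

*Proof.* Write $s=s(w)$. The sample $\mathbf 1$ gives $w_1+w_2=1-s$. The first row of $\tilde G(w-w^*)=0$ gives $|w_1-w_2-\frac34|\le s/4$. These imply (18). Since $w_2\ge0$, they also imply $s\le\frac13$.

With $\lambda=n'/n$ we have $G=(1-\lambda)\mathbf 1\mathbf 1^\top+\lambda\tilde G$, so
$$S=(1-\lambda)^2\mathbf 1\mathbf 1^\top+2\lambda(1-\lambda)\tilde G+\lambda^2\tilde S,\qquad\tilde S_{jl}=\tilde G_{jl}^2 .$$
The first two matrices annihilate $g$. Since $X_2=-X_1$, the vector $F=\tilde Sw$ satisfies
$$F_1=F_2\ge1-s\ge\tfrac23,\qquad F_j\le\tfrac1{16}(1-s)+s\le\tfrac38\quad(j\ge3).$$
Using $\sum_jg_j=0$,
$$\langle g,Sw\rangle=\lambda^2\sum_{j\ge3}|g_j|\,(F_1-F_j)\ge\frac1{16}\cdot\frac14\sum_{j\ge3}|g_j|.\qquad∎$$

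*Proof of Theorem 4.2.* *Part 1.* Work on the event of Lemma E.1. By the definition of $J$,
$$\sqrt{w_1w_2}\le\prod_{j:\pi_j>0}w_j^{\pi_j}\tag{20}$$
holds at initialization.

Whatever the learning rate and label perturbation, an SGD step on input $x$ multiplies $w_j$ by a common factor $c_+\ge0$ where $x_j=1$, and by a common factor $c_-\ge0$ where $x_j=-1$. If $x=\mathbf 1$, both sides of (20) are multiplied by $c_+$. If $x$ is an ordinary training input, then $x_2=-x_1$ and $\pi$ puts mass $\frac12$ on each sign. Both sides are then multiplied by $\sqrt{c_+c_-}$. Thus (20) holds at every step, and every iterate fails by Lemma E.2.

*Part 2.* By Hoeffding's inequality, the hypotheses of Lemma E.3 and the conclusion of Lemma E.1 hold except with probability
$$e^{-n/8}+2^{-n}+2(d-2)e^{-n/128}+2e^{-d/30}\le2de^{-n/128}.$$
When they hold, so does Assumption 2.2.

By (3) and (19), $\langle g_\pi,\log W(t)\rangle$ is increasing. At $t=0$ it equals $\langle g_\pi,\log w_0\rangle\le0$. Hence $W(t)$ satisfies (20), and fails, for every $t\le0$.

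For $t\ge0$, let $D(t)=\operatorname{KL}(w^*\|W(t))$ and $s=s(W(t))$. Then
$$e^{-D}=(W_1/w_1^*)^{7/8}(W_2/w_2^*)^{1/8}.$$
By (18) and the weighted AM–GM inequality, $1-5s\le e^{-D}\le1-s$. Applying (3) and (19) with $g=w^*-W$ gives
$$\dot D\le-\frac s{64}\le-\frac{1-e^{-D}}{320}.$$
It follows that $e^{D(t)}-1\le(e^{D(0)}-1)e^{-t/320}$. Therefore
$$\|W(t)-w^*\|_1=2s\le2\big(e^{D(t)}-1\big)\le2e^{D(0)}e^{-t/320}.\qquad∎$$
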